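# Hop-by-Hop Allocation with Delayed Reports: The Minimal Average Holding Cost up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver assigns the slots of a shared link to $M$ transmitters, one phase of $T$ slots at a time, using reports that are one or more phases old. Bournas, Beutler, and Teneketzis studied this problem under restrictions that make the order of the slots in a phase irrelevant, and left the unrestricted problem open. We determine the minimal long-run average cost of the unrestricted problem up to an absolute constant factor. We assume linear holding costs, total load below one, and arrivals that have finite variance and are independent across transmitters and i.i.d. over slots. The minimal cost is of order $F+H$, where $F$ is the optimal cost under full information and $H$ is given explicitly by the delays and the Laplace transforms of the arrival laws. A policy that replays past arrivals as slot assignments and adds periodic polls is within a factor 174 of optimal. This factor does not depend on $M$, $T$, the delays, the load, the holding costs, or the arrival laws. With a randomized priority order, a policy of this form matches any given policy within the same factor at all transmitters simultaneously. For identical transmitters with Poisson message arrivals and load at least one half, the order of the minimal cost is found in closed form.

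## I. INTRODUCTION

We study the hop-by-hop flow control scheme of [1]. Packets queue at $M$ *transmitters* and reach one *receiver* over a link that carries one packet per slot. Slots are grouped into *phases* of length $T$, and the receiver announces the owner of every slot before the phase starts. Its knowledge of the queues is out of date. If it waits until a packet has been reported, the packet suffers the whole reporting delay. If it assigns slots in anticipation of packets, some slots are wasted. We ask how small the holding cost can be made under this conflict, and by what policy.

Rosberg and Gopal [2] treated one transmitter, and Cansever and Milito [3] treated two. For general $M$, Bournas, Beutler, and Teneketzis obtained structural properties of optimal policies with equal holding costs [1], with the average cost criterion [4], and with unequal costs [5]. The model of [1] forbids a packet to leave during its phase of arrival, and does not charge it during its phase of departure. Only the number of slots given to each transmitter then matters, and with equal costs the value function depends on a single integer. As noted in [1, Section II], the problem is much harder without these restrictions, because the order of the slots becomes part of the decision.

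Other work on delayed queue information includes threshold and index results for server allocation [6], and the analysis of a queue that is served only when it is known to be nonempty [7]. Liu and Modiano [8] run a full-information policy on a delayed copy of the system, at an additional backlog proportional to the arrival rate times the delay. In satellite networks, combined free/demand assignment [9] supplements requested slots with unrequested ones. We know of no earlier policy whose cost is proved to be within a parameter-independent factor of the optimum.

In this paper we remove both restrictions of [1] and give each transmitter its own holding cost and reporting delay. For independent i.i.d. arrival streams with finite variances and total load below one, we prove that the minimal long-run average cost $J^*$ satisfies

$$\max\{F,\;H/5\}\;\le\; J^*\;\le\; 9F+33H. \tag{1.1}$$

Here $F$ is the optimal cost under full information, and $H$ is the value of a static problem that divides the spare capacity among the transmitters. The upper bound is achieved by an explicit policy. We do not find an exactly optimal policy, and we have not optimized the constants. The essential feature of (1.1) is that it holds for every instance. In contrast, the first restriction of [1], transmitting only reported packets, and ignoring the reports can each lose an unbounded factor (Corollary 5.3).

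The policy creates a token for every reported arrival, even if that packet has already left. Tokens are exchanged for slots in order of priority, and half of the spare capacity is set aside for periodic polls. The polls may carry very few packets, but their effect accumulates. A packet that leaves early passes its token to a younger packet, which passes on its own token in turn. The gain is lost only when a slot finds the queue empty.

Several ingredients come from earlier work. Scheduling a delayed copy of the system is the idea of [8], and mixing requested with unrequested slots is that of [9]. The convexity step in Lemma 3.2 adapts an argument of Xin and Goldberg [10], [11] for inventories with long lead times. The polls use regular sequences as in Hajek [12] and power-of-two periods as in pinwheel scheduling [13]. The main new steps are Lemmas 3.3 and 4.5, which bound a transmitter's backlog from below and above by the same function of its arrival law.

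Section II defines the model and the quantities $F$ and $H$. Section III proves the lower bound. Section IV constructs the policy and proves the main theorems. Section V treats identical transmitters.

## II. PROBLEM FORMULATION

Phase $k=0,1,\dots$ consists of slots $kT+1,\dots,(k+1)T$. During slot $t$, transmitter $j$ generates $\xi_t^{(j)}$ packets, which enter its infinite buffer at the end of the slot. These nonnegative integer variables are independent. For fixed $j$ they are identically distributed, with mean $\lambda_j>0$ and variance $\sigma_j^2<\infty$. The spare capacity is

$$\varepsilon\triangleq 1-\sum_{j=1}^M\lambda_j>0 .$$

Let $w_t^{(j)}\in\{0,1\}$ indicate that slot $t$ is assigned to $j$, so that $\sum_j w_t^{(j)}\le1$. The queue lengths at the ends of slots obey

$$N_t^{(j)}=\big(N_{t-1}^{(j)}-w_t^{(j)}\big)^++\xi_t^{(j)},\qquad N_0^{(j)}=0. \tag{2.1}$$

Information from transmitter $j$ is delayed by an integer number $\ell_j\ge1$ of phases, and we put $d_j\triangleq\ell_jT$. The delay in [1] is $\ell_j=1$. A *policy* chooses the assignments of phase $k$ as a function of

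$$\{\xi_s^{(j)}:\ s\le (k-\ell_j)T,\ 1\le j\le M\} \tag{2.2}$$

and of randomization independent of the arrivals. Our lower bound covers all such policies. The policy that we construct uses only the total number of arrivals at each transmitter in each reported phase. These totals are determined by the queue lengths at phase boundaries and the numbers of packets received.

Number the transmitters so that their holding costs satisfy $c_1\ge\dots\ge c_M>0$, and let $c_{M+1}=0$. For a policy $\pi$ define

$$q_j(\pi)\triangleq\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE N_t^{(j)},\qquad 
J(\pi)\triangleq\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{j=1}^Mc_jEN_t^{(j)},$$

and let $J^*\triangleq\inf_\pi J(\pi)$.

For a set $I$ of transmitters write $\lambda(I)=\sum_{j\in I}\lambda_j$ and $\sigma^2(I)=\sum_{j\in I}\sigma_j^2$. With $[k]=\{1,\dots,k\}$, define

$$f(I)\triangleq\frac{\lambda(I)}2+\frac{\sigma^2(I)}{2(1-\lambda(I))},\qquad F\triangleq\sum_{k=1}^M(c_k-c_{k+1})f([k]). \tag{2.3}$$

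By the discrete-time Pollaczek–Khinchine formula, $f(I)$ is the stationary mean of the queue $Q_t=(Q_{t-1}-1)^++\sum_{j\in I}\xi_t^{(j)}$. In particular, $f(I)\ge\lambda(I)$. We shall often use the identity

$$\sum_jc_jx_j=\sum_k(c_k-c_{k+1})\sum_{j\le k}x_j. \tag{2.4}$$

It shows that $F\ge\sum_jc_j\lambda_j$. It also shows that $F$ is the cost of the priority rule under full information, where that rule is optimal.

Next let

$$\psi_j(\theta)\triangleq\log E\,e^{-\theta(\xi_1^{(j)}-\lambda_j)},\qquad\theta\ge0 .$$

This function is convex, $\psi_j(0)=\psi_j'(0)=0$, and $\psi_j(\theta)>0$ for $\theta>0$. For $p>0$, let $\theta_j(p)$ be the unique positive root of

$$p\,d_j\,\theta\,e^{d_j\psi_j(\theta)}=1, \tag{2.5}$$

and define

$$h_j(p)\triangleq\frac{d_j\,\psi_j(\theta_j(p))}{\theta_j(p)},\qquad h_j(0)\triangleq\lambda_jd_j. \tag{2.6}$$

Since $P[\xi_1^{(j)}=0]>0$, the ratio $\psi_j(\theta)/\theta$ increases from $0$ to $\lambda_j$. Hence $h_j$ is continuous and nonincreasing on $[0,\infty)$. It will measure the backlog caused by the delay when transmitter $j$ may waste slots at rate $p$. Finally, let

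$$\mathcal P\triangleq\Big\{p\in\mathbb R_+^M:\sum_jp_j\le\frac\varepsilon4\Big\},\qquad H\triangleq\min_{p\in\mathcal P}\sum_{j=1}^Mc_jh_j(p_j). \tag{2.7}$$

Two standard facts will be needed. First, the convex function

$$\varphi(x)\triangleq e^{-x}-1+x=x^2\int_0^1(1-s)e^{-sx}\,ds \tag{2.8}$$

satisfies $E\varphi\big(\theta(\xi_1^{(j)}-\lambda_j)\big)=e^{\psi_j(\theta)}-1$. Second, *Kingman's inequality* [14] states that if a random walk starts at zero and has i.i.d. steps with mean at most $-a<0$ and variance at most $s^2$, then its supremum has mean at most $s^2/(2a)$.

When one transmitter is under discussion we drop the index $j$ and write $S_n=\sum_{t=1}^n(\xi_t-\lambda)$, with $S_0=0$.

## III. LOWER BOUNDS FOR AN ARBITRARY POLICY

This section proves that $J^*\ge\max\{F,H/5\}$. The bound by $F$ comes from pooling the queues. The bound by $H$ rests on the fact that the next $d_j$ assignments cannot react to the next $d_j$ arrivals at transmitter $j$.

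Fix a policy $\pi$ with $J(\pi)<\infty$. Choose a sequence of horizons $n\to\infty$ along which all the limits

$$q_j=\lim\frac1n\sum_{t=1}^nEN_t^{(j)},\qquad r_j=\lim\frac1n\sum_{t=1}^nEw_t^{(j)} \tag{3.1}$$

exist. Then $q_j\le q_j(\pi)$, $\sum_jc_jq_j\le J(\pi)$, and $\sum_jr_j\le1$.

**Lemma 3.1:** For every $j$, $EN_n^{(j)}=o(n)$ and $r_j\ge\lambda_j$. For every set $I$, $\sum_{j\in I}q_j\ge f(I)$.

*Proof:* A queue falls by at most one packet per slot, so a mean of $x$ at time $n$ forces $EN_{n+i}\ge x-i$. Since $EN_n\le n$, it follows that

$$\tfrac12(EN_n)^2\le\sum_{t=n}^{2n}EN_t=O(n).$$

Thus $EN_n=o(n)$. The inequality $EN_n\ge\lambda n-\sum_{t\le n}Ew_t$ now gives $r\ge\lambda$.

By (2.1) and induction, $\sum_{j\in I}N_t^{(j)}\ge Q_t$, where $Q_t$ is the queue described after (2.3), started empty. Its mean increases to $f(I)$. ■

For one transmitter and real $q,r\ge0$, consider the queue with constant service

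$$X_0=q,\qquad X_m=(X_{m-1}-r)^++\xi_m, \tag{3.2}$$

and let $\Phi_m(q,r)\triangleq EX_m$.

**Lemma 3.2:** The function $\Phi_m$ is convex, and it is nonincreasing in $r$. The limits (3.1) of each transmitter satisfy

$$\Phi_m(q,r)\le q,\qquad 1\le m\le d. \tag{3.3}$$

*Proof:* Let $\Psi_m(x,w_1,\dots,w_m)$ be the expected result of $m$ steps of (2.1) from the real initial value $x$ with fixed real assignments $w_i$. By induction on each arrival path, $\Psi_m$ is convex, Lipschitz, and nonincreasing in each $w_i$. Since $\Phi_m(q,r)=\Psi_m(q,r,\dots,r)$, the first assertion follows.

By (2.2), the vector $(N_t,w_{t+1},\dots,w_{t+d})$ is independent of this transmitter's arrivals after slot $t$. For $m\le d$, Jensen's inequality therefore gives

$$EN_{t+m}\ge\Psi_m(EN_t,Ew_{t+1},\dots,Ew_{t+m}).$$

Average over $t\le n$, use convexity again, and pass to the limit in (3.1). Shifting the time index does not change the limits, because $EN_n=o(n)$. ■

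The next lemma converts (3.3) into an explicit bound that is valid for every arrival law.

**Lemma 3.3:** If $q\ge0$ and $r\ge\lambda$ satisfy (3.3), then

$$h\big((r-\lambda)/4\big)\le5q .$$

*Proof:* Put $\delta=r-\lambda$. Condition (3.3) persists when $r$ is increased, and $h$ is continuous, so we may assume $\delta>0$. Taking $m=1$ in (3.3) shows that $q\ge\lambda$. Let

$$\theta=\theta(\delta/4),\qquad L=d\psi(\theta),\qquad x=\theta q .$$

By (2.5), $\theta\delta d=4e^{-L}$. The claim is that $L\le5x$. Suppose instead that $L>5x$.

*Case 1: $x\le1$.* Let $\bar X_m=\max\{X_{m-1}-\delta,\lambda\}$. Then $X_m=\bar X_m+\xi_m-\lambda$, and $E\bar X_m\le q$ for $m\le d$. By independence and Jensen's inequality,

$$E\varphi(\theta X_m)=E\varphi(\theta\bar X_m)+(e^{\psi(\theta)}-1)Ee^{-\theta\bar X_m}\ge E\varphi(\theta\bar X_m)+\psi(\theta)e^{-x}.$$

We have $\bar X_m\ge X_{m-1}-\delta$, and $0\le\varphi'(y)\le y$ for $y\ge0$. The tangent inequality for $\varphi$ thus yields

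$$E\varphi(\theta\bar X_m)\ge E\varphi(\theta X_{m-1})-\theta^2\delta q .$$

Combine these inequalities, sum over $1\le m\le d$, and use $0\le\varphi(y)\le y$ for $y\ge0$. The result is $x\ge Le^{-x}-\theta\delta d\,x$, that is,

$$L\le xe^x(1+4e^{-L}).$$

Since $L>5x$, we obtain $5<e^x+4e^{-4x}$. The right side is convex in $x$, equals $5$ at $x=0$, and is less than $5$ at $x=1$. This is a contradiction.

*Case 2: $x>1$.* Let $\Delta_m=\sum_{i=1}^m(r-X_{i-1})^+$ be the unused service, so that

$$X_m=q+S_m-\delta m+\Delta_m .$$

From $EX_d\le q$ we get $E\Delta_d\le\delta d$. Let $Z=\max_{0\le m\le d}(-S_m)$. Since $X_m\ge0$ and $\Delta_m$ is nondecreasing, $\Delta_d\ge(Z-q)^+$. Hence

$$P[Z\ge2q]\le\frac{\delta d}q=\frac{4e^{-L}}x\le4e^{-5x}. \tag{3.4}$$

We now use a first-passage argument of the Hoffmann-Jørgensen type [15]. Let $\tau$ be the first $m$ with $-S_m\ge2q$. The steps of $-S$ are at most $\lambda\le q$, so $-S_\tau\le3q$ when $\tau$ is finite. On $\{\tau>d\}$ we have $Z\le3q$. On $\{\tau\le d\}$ we have

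$$Z\le3q+\max_{0\le m\le d}(S_\tau-S_{\tau+m}),$$

and the last maximum is conditionally distributed as $Z$. The number $\Gamma=Ee^{\theta Z}$ is finite because $Z\le\lambda d$. By (3.4),

$$\Gamma\le e^{3x}\big(1+4e^{-5x}\Gamma\big)\le e^{3x}+4e^{-2}\Gamma .$$

Therefore $\Gamma\le3e^{3x}<e^{5x}$. But $\Gamma\ge Ee^{-\theta S_d}=e^L>e^{5x}$, again a contradiction. ■

**Theorem 3.4:** For every policy $\pi$ of finite cost, there are numbers $q_j\le q_j(\pi)$ with $\sum_jc_jq_j\le J(\pi)$, and a vector $p\in\mathcal P$, such that

$$\sum_{j\in I}q_j\ge f(I)\ \text{ for all }I,\qquad h_j(p_j)\le5q_j\ \text{ for all }j. \tag{3.5}$$

Consequently $J^*\ge\max\{F,H/5\}$.

*Proof:* Take the limits (3.1) and put $p_j=(r_j-\lambda_j)/4$. Then $p\in\mathcal P$, and Lemmas 3.1–3.3 give (3.5). The last assertion follows from (2.4) and (2.7). ■

## IV. A POLICY WITHIN AN ABSOLUTE CONSTANT OF THE OPTIMUM

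We first define the policy and bound each backlog by the number of waiting tokens plus a term that involves only one transmitter. We then bound that term by means of $h_j$, and combine the estimates.

### A. The Replay Policy

Fix $p\in\mathcal P$ and let $\rho=\varepsilon/2$. A *polling pattern* for $p$ is a family of disjoint residue classes $a_j \bmod m_j$, one for each $j$ with $p_j>0$, such that $\rho/m_j\ge p_j$.

A pattern always exists. Let $m_j$ be the largest power of two not exceeding $\rho/p_j$. Then $\sum_j1/m_j\le2\sum_jp_j/\rho\le1$. Choose the classes in nondecreasing order of $m_j$. When $j$ is reached, the earlier classes are unions of classes modulo $m_j$ and have total density less than one, so a free class remains.

Let $D_j\triangleq(\ell_j+1)T$, and note that $d_j\le D_j\le2d_j$. The *replay policy* $\pi_p$ has three rules.

1. **Polls.** At time zero, draw $U$ uniformly from $[0,m)$, where $m$ is a positive common multiple of the $m_j$. Slot $t$ is *reserved* if the interval $(\rho(t-1)+U,\rho t+U]$ contains an integer. If that integer is congruent to $a_j$ modulo $m_j$, the slot is assigned to $j$ and is called a *poll* of $j$. Other reserved slots stay empty.

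2. **Tokens.** On learning the total number of arrivals at $j$ in a phase, draw values $\hat\xi_t^{(j)}$ for the slots of that phase from the conditional law of the arrivals given their total. At the end of each slot $t\ge1$, credit $j$ with $\hat\xi^{(j)}_{t-D_j}$ tokens.

3. **Priority.** Assign each unreserved slot to the lowest-numbered transmitter that holds a token, if there is one. One of its tokens is removed, whether or not a packet is sent.

To start the scheme, the receiver generates independent fictitious arrivals $\xi_t^{(j)}=\hat\xi_t^{(j)}$ for $t\le0$, with the same law as the real ones. They produce tokens but no packets.

The assignments of phase $k$ use $\hat\xi^{(j)}_s$ only for $s\le(k+1)T-D_j=(k-\ell_j)T$. Hence the receiver can compute them before the phase begins, and $\pi_p$ is admissible.

For each transmitter, $(\hat\xi_t)$ is an i.i.d. sequence with the arrival law. It has the same total as $(\xi_t)$ in every phase, and the pairs of sequences belonging to different phases are independent. All these variables are independent across transmitters and independent of $U$.

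Fix $t$. Counting integers in an interval shows that the $n$ slots ending with slot $t$ contain

$$\lceil\rho n-u\rceil\ \text{ reserved slots}\qquad\text{and}\qquad\lceil\rho n/m_j-u_j\rceil\ \text{ polls of }j. \tag{4.1}$$

Here $u$ and $u_j$ are the fractional parts of $\rho t+U$ and $(\rho t+U-a_j)/m_j$, and each is uniform on $[0,1)$. The following lemma shows that this rounding has no cost in expectation. That matters for transmitters whose mean backlog is far below one packet.

**Lemma 4.1:** Let $z_0,\dots,z_t$ be integers, let $a$ be real, and let $u$ be uniform on $[0,1)$. For either choice of sign,

$$E\max_{0\le n\le t}\big(z_n\pm\lceil an-u\rceil\big)=\max_{0\le n\le t}(z_n\pm an).$$

*Proof:* We have $z_n+\lceil an-u\rceil=\lceil z_n+an-u\rceil$ and $z_n-\lceil an-u\rceil=\lfloor z_n-an+u\rfloor$. Floors and ceilings commute with finite maxima, and $E\lceil y-u\rceil=E\lfloor y+u\rfloor=y$ for every real $y$. ■

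Let $R_t^{(j)}$ be the number of tokens held by $j$ at the end of slot $t$. Let $\tilde R_t^{(j)}=R_t^{(j)}-\hat\xi^{(j)}_{t-D_j}$ be the number just before the new tokens are credited.

**Lemma 4.2:** The limits $R_j=\lim_{t}ER_t^{(j)}$ exist, and $\sum_{j\le k}R_j\le2f([k])$ for every $k$.

*Proof:* The tokens of the first $k$ transmitters form a single queue that is served in every unreserved slot. Its inputs $y_t=\sum_{j\le k}\hat\xi^{(j)}_{t-D_j}$ are i.i.d., with mean $\lambda([k])$ and variance $\sigma^2([k])$. Unfolding the queue recursion and applying (4.1) and Lemma 4.1, we get

$$E\sum_{j\le k}\tilde R_{t+1}^{(j)}=E\max_{0\le n\le t}\Big(\sum_{i=t-n+1}^ty_i-(1-\rho)n\Big).$$

The right side is nondecreasing in $t$. Since $\rho\le(1-\lambda([k]))/2$, Kingman's inequality bounds it by $\sigma^2([k])/(1-\lambda([k]))$. Adding the mean $\lambda([k])$ of the new tokens gives $2f([k])$. The individual limits exist because they are differences of the limits for consecutive $k$. ■

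Now fix a transmitter. Write $S(s,t]=\sum_{i=s+1}^t(\xi_i-\lambda)$, define $\hat S(s,t]$ in the same way from $\hat\xi$, and let

$$V_t\triangleq\sup_{s\le t}\big\{S(s,t]-\hat S(s-D,t-D]-p(t-s)\big\}, \tag{4.2}$$

where $p=p_j$ and $s$ ranges over the integers.

**Lemma 4.3:** Under $\pi_p$, $EN_{t+1}\le ER_{t+1}+EV_t$.

*Proof:* Unfolding (2.1) gives

$$N_{t+1}-\xi_{t+1}=\max_{0\le n\le t}\Big(\sum_{i=t-n+1}^t\xi_i-\sum_{i=t-n+2}^{t+1}w_i\Big).$$

The number of tokens spent in slots $t-n+2,\dots,t+1$ equals

$$\tilde R_{t-n+1}+\sum_{i=t-n+1}^t\hat\xi_{i-D}-\tilde R_{t+1}.$$

Let $\nu_n$ be the number of polls of the transmitter in those slots. Since $\tilde R_{t-n+1}\ge0$,

$$N_{t+1}-\xi_{t+1}\le\tilde R_{t+1}+\max_{0\le n\le t}\Big(\sum_{i=t-n+1}^t(\xi_i-\hat\xi_{i-D})-\nu_n\Big).$$

If $p>0$, then (4.1) and Lemma 4.1 allow us to replace $\nu_n$ by $\rho n/m_j\ge pn$ when taking expectations. If $p=0$, then $\nu_n=pn$ already. In both cases the maximum has mean at most $EV_t$. Finally, $E\xi_{t+1}+E\tilde R_{t+1}=ER_{t+1}$. ■

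### B. The Backlog Caused by the Delay

For an integer $s$, let $\bar s=D\lfloor s/D\rfloor$ and

$$G_s\triangleq\hat S(s-D,\bar s]+S(\bar s,s].$$

The point $\bar s$ is a phase boundary. The two terms are therefore independent, and $G_s$ is distributed as $S_D$. Since $S$ and $\hat S$ agree on every interval made of whole phases,

$$G_t-G_s=S(s,t]-\hat S(s-D,t-D],\qquad V_t=\sup_{s\le t}\{G_t-G_s-p(t-s)\}. \tag{4.3}$$

**Lemma 4.4:** Let $p>0$, $\alpha>0$, $\gamma\ge0$, and $\kappa=D(\psi(\alpha)-\alpha\gamma)^+$. Define

$$Z^-=\max_{0\le n\le D}(-S_n-\gamma n),\qquad W_t=\sup_{s\le t}\big(-G_s-\gamma D-p(t-s)\big)^+ .$$

Then $P[Z^->x]\le e^{\kappa-\alpha x}$ for $x\ge0$, and

$$EW_t\le\frac2\alpha\Big[1+\kappa+\log\Big(2+\frac2{\alpha pD}\Big)\Big]. \tag{4.4}$$

*Proof:* If $Z^->x$, the mean-one martingale $e^{-\alpha S_n-n\psi(\alpha)}$ exceeds $e^{\alpha x-\kappa}$ for some $n\le D$. Doob's maximal inequality gives the first assertion.

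For $k\ge0$ put $t_k=\bar t-kD$, and let

$$Z_k=\max_{0\le n\le D}\big(-S(t_k,t_k+n]-\gamma n\big),\qquad\hat Z_k=\max_{0\le n\le D}\big(-\hat S(t_k-n,t_k]-\gamma n\big).$$

Each of these is distributed as $Z^-$. If $s\le t$ and $\bar s=t_k$, then $-G_s-\gamma D\le Z_k+\hat Z_k$ and $t-s\ge(k-1)^+D$. Thus

$$W_t\le\sup_{k\ge0}\Big(Z_k-\frac{pD}2(k-1)^+\Big)+\sup_{k\ge0}\Big(\hat Z_k-\frac{pD}2(k-1)^+\Big),$$

both suprema being nonnegative. By the union bound, each exceeds $x$ with probability at most

$$e^{\kappa-\alpha x}\Big(1+\frac1{1-e^{-\alpha pD/2}}\Big)\le Ce^{-\alpha x},\qquad C=e^\kappa\Big(2+\frac2{\alpha pD}\Big).$$

Its mean is therefore at most $\int_0^\infty\min\{1,Ce^{-\alpha x}\}\,dx=(1+\log C)/\alpha$. ■

**Lemma 4.5:** For every $p\ge0$ and every $t$,

$$EV_t\le33\,h(p)+7\lambda .$$

*Proof:* If $p=0$, use $EG_t=0$ and $-G_s\le\lambda D$ in (4.3) to get $EV_t\le\lambda D\le2h(0)$. For $p>0$, write

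$$\theta=\theta(p),\qquad h=h(p),\qquad L=d\psi(\theta)=\theta h,\qquad b=4h+\lambda .$$

Recall that $\theta pd=e^{-L}$ and $d\le D\le2d$.

*Case 1: $1/\theta\le b$.* Apply Lemma 4.4 with $\alpha=\theta$ and $\gamma=0$, so that $\kappa\le2L$. Since $V_t\le G_t+W_t$ and $EG_t=0$,

$$EV_t\le\frac2\theta\big[1+2L+\log(2+2e^L)\big]\le\frac{6L+5}\theta\le6h+5b=26h+5\lambda .$$

*Case 2: $1/\theta>b$.* Take $\alpha=1/b>\theta$ and $\gamma=p/2$. With $y=\alpha h$, we have

$$\psi(\theta)\le L\le y\le\tfrac14,\qquad\alpha\lambda=1-4y .$$

Let $Z^+=\max_{0\le n\le D}(S_n-pn/2)$. We first split the supremum in (4.3). For $s=t-n$ with $0\le n\le D$, its argument is

$$\big(S(t-n,t]-pn/2\big)+\big(-\hat S(t-D-n,t-D]-pn/2\big).$$

For $s\le t-D$, its argument is

$$\big(G_t-pD/2\big)+\big(-G_s-\gamma D-p(t-D-s)\big).$$

Since $E(G_t-pD/2)^+\le EZ^+$, it follows that

$$EV_t\le2EZ^++EZ^-+EW_{t-D}. \tag{4.5}$$

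To bound the last two terms, let $\zeta=\xi_1-\lambda\ge-\lambda$. The integral in (2.8) shows that $\varphi(\alpha\zeta)\le e^{\alpha\lambda}(\alpha/\theta)^2\varphi(\theta\zeta)$. Taking expectations and using $\psi(\theta)/\theta^2=hpe^L$, we obtain

$$\psi(\alpha)\le e^{\alpha\lambda}\frac{\alpha^2}{\theta^2}\big(e^{\psi(\theta)}-1\big)\le\alpha^2hp\,e^{\alpha\lambda+2L}\le\alpha p\,ye^{1-2y}\le\frac{\alpha p}2 .$$

The last step uses $ye^{1-2y}\le\sqrt e/4$ on $[0,1/4]$. Hence $\kappa=0$ in Lemma 4.4. As $\alpha pD\ge\theta pd\ge e^{-1/4}$, that lemma gives

$$EZ^-+EW_{t-D}\le b+2b\big[1+\log(2+2e^{1/4})\big]\le6.1\,b. \tag{4.6}$$

It remains to bound $EZ^+$. The arrivals need not have positive exponential moments, so we truncate. Put $X=\theta\zeta$, and write $X=\min\{X,1\}+(X-1)^+$. The first part has nonpositive mean. We apply Kingman's inequality to the first parts of the steps and add up the second parts over $D$ steps. This gives

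$$EZ^+\le\frac{E\min\{X,1\}^2}{\theta^2p}+\frac D\theta E(X-1)^+\le\frac d\theta\,E\Big[e^{1/4}\min\{X,1\}^2+2(X-1)^+\Big].$$

By (2.8), $\varphi(x)/x^2$ is decreasing. Together with the tangent inequality at $x=1$, this yields

$$\varphi(x)\ge e^{-1}\min\{x,1\}^2+(1-e^{-1})(x-1)^+\qquad\text{for all real }x .$$

Both $e^{5/4}$ and $2/(1-e^{-1})$ are less than $3.5$. Also $e^z-1\le1.14z$ on $[0,1/4]$. Therefore

$$EZ^+\le3.5\,\frac d\theta\big(e^{\psi(\theta)}-1\big)\le4h. \tag{4.7}$$

Substituting (4.6) and (4.7) in (4.5), we get $EV_t\le8h+6.1(4h+\lambda)\le33h+7\lambda$. ■

### C. The Minimal Cost

We can now prove the main result.

**Theorem 4.6:** Under the assumptions of Section II, every $p\in\mathcal P$ satisfies

$$J(\pi_p)\le9F+33\sum_jc_jh_j(p_j). \tag{4.8}$$

If $p$ attains the minimum in (2.7), then

$$\max\{F,H/5\}\le J^*\le J(\pi_p)\le9F+33H\le174\,J^* .$$

*Proof:* Lemmas 4.2, 4.3, and 4.5 give

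$$q_j(\pi_p)\le R_j+33h_j(p_j)+7\lambda_j. \tag{4.9}$$

By (2.4) and Lemma 4.2, $\sum_jc_jR_j\le2F$. Since also $\sum_jc_j\lambda_j\le F$, we obtain (4.8). The remaining inequalities follow from Theorem 3.4 and $9+5\cdot33=174$. ■

The theorem compares weighted sums. By randomizing the priority order, we can make the comparison at each transmitter separately. This determines the whole region of achievable mean backlogs up to a constant factor.

**Theorem 4.7:** Under the assumptions of Section II, let $\pi$ be any policy of finite cost. There is a replay policy $\pi'$, with a priority order drawn at random at time zero, such that

$$q_j(\pi')\le174\,q_j(\pi)\qquad\text{for every }j .$$

*Proof:* Take $q$ and $p$ from Theorem 3.4. For each priority order $\omega$, let $R(\omega)$ be the vector of limits in Lemma 4.2. Let $a\in\mathbb R_+^M$, and let $\omega$ rank the transmitters by decreasing $a_j$. Lemma 4.2, (3.5), and (2.4) then give $a\cdot R(\omega)\le2a\cdot q$.

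Thus no hyperplane separates $2q$ from the closed convex set $\operatorname{conv}\{R(\omega)\}+\mathbb R_+^M$. Some mixture of the vectors $R(\omega)$ is therefore at most $2q$ in every coordinate. Draw the order from that mixture and use the polling rates $p$. By (4.9), (3.5), and $\lambda_j\le f(\{j\})\le q_j$,

$$q_j(\pi')\le(2+165+7)q_j\le174\,q_j(\pi).\qquad■$$

*Remark 1:* Near-optimal polling rates can be found by the usual rounding method for knapsack problems. Given a trial value $K$, let $p_j(i)$ be the least $p\ge0$ with $c_jh_j(p)\le iK/M$. Minimize $\sum_jp_j(i_j)$ over positive integers with $\sum_ji_j\le2M$. Once the $p_j(i)$ are tabulated, this takes $O(M^3)$ operations by dynamic programming. If $K\ge H$, rounding up the terms of (2.7) shows that the resulting vector lies in $\mathcal P$, and its value is at most $2K$. The size of this dynamic program does not depend on $T$ or the delays.

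## V. IDENTICAL TRANSMITTERS

Suppose that all transmitters have the same arrival law, the same delay $d$, and $c_j=1$. We show that no optimization is then needed, because it suffices to distribute the reserved slots in cyclic order. Call this policy $\pi_0$. It is the replay policy with $p_j=\varepsilon/(4M)$, $m_j=M$, and $a_j=j$.

**Theorem 5.1:** For identical transmitters, let $H_0=M\,h(\varepsilon/(4M))$. Then

$$\max\{F,H_0/5\}\le J^*\le J(\pi_0)\le9F+33H_0 .$$

*Proof:* The upper bound is (4.8), and $J^*\ge F$ by Theorem 3.4. For a policy of finite cost, let $\bar q$ and $\bar r$ be the averages over $j$ of the limits (3.1). The convex functions $\Phi_m$ are the same for all transmitters, so $(\bar q,\bar r)$ satisfies (3.3). Since $0\le\bar r-\lambda\le\varepsilon/M$, Lemma 3.3 and the monotonicity of $h$ give $H_0\le5M\bar q\le5J(\pi)$. ■

Below, $x\asymp y$ means that $x/y$ lies between two positive absolute constants.

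**Corollary 5.2:** Suppose that each of the identical transmitters generates a Poisson number of messages per slot, that every message has $B$ packets, and that $\varepsilon\le1/2$. Then, uniformly in $M,T,d,B$, and $\varepsilon$,

$$J^*\asymp\frac B\varepsilon+\min\left\{d,\ \sqrt{MBd\,\log\Big(1+\frac{MB}{\varepsilon^2d}\Big)}\right\}. \tag{5.1}$$

*Proof:* Here $\sigma_j^2=\lambda B$, so $F\asymp B/\varepsilon$. Also $\psi(\theta)=(\lambda/B)\varphi(B\theta)$. Put $\mu=\lambda d/B$, $a=pd/B$, and $z=B\theta(p)$. Equations (2.5) and (2.6) become

$$aze^{\mu\varphi(z)}=1,\qquad h(p)=B\mu\,\varphi(z)/z\asymp B\mu\min\{z,1\}.$$

For $\beta\in\{1/e,1/2\}$, let $z_\beta$ be the positive root of $aze^{\beta\mu z^2}=1$. Since $z^2/e\le\varphi(z)\le z^2/2$ on $[0,1]$, the number $\min\{z,1\}$ lies between the two values of $\min\{z_\beta,1\}$.

The quantity $y=2\beta\mu z_\beta^2$ solves $ye^y=2\beta\mu/a^2$. From $e^y\le1+ye^y\le e^{2y}$ we get $y\asymp\log(1+\mu/a^2)$. Hence

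$$h(p)\asymp\min\left\{\lambda d,\ \sqrt{\lambda Bd\,\log\Big(1+\frac{\lambda B}{p^2d}\Big)}\right\}.$$

Substitute $\lambda\asymp1/M$ and $p=\varepsilon/(4M)$, and apply Theorem 5.1. ■

The second term of (5.1) has three ranges. It grows linearly until $d$ is of order $MB\log(1/\varepsilon)$. It then grows like $\sqrt d$, up to the logarithm. Once $d$ is of order $MB/\varepsilon^2$, it levels off at order $MB/\varepsilon$. In the middle range, the familiar designs can be far from optimal.

**Corollary 5.3:** In Corollary 5.2, take $M\ge2$, $B=1$, $d=T=M^2$, and $\varepsilon=M^{-3/2}$. Then $J^*\asymp M^{3/2}\sqrt{\log M}$, whereas:

a) any scheme in which packets cannot leave during their phase of arrival, including any scheme that transmits only reported packets, costs at least $M^2/4$;

b) any policy that ignores the reports costs at least an absolute constant times $M^{5/2}$.

*Proof:* The order of $J^*$ follows from (5.1). In case a), all arrivals from the first $i$ slots of a phase are still present at the end of its $i$th slot. The cost is therefore at least $(1-\varepsilon)(T+1)/2\ge M^2/4$. A policy as in b) is admissible for every delay. Letting $d\to\infty$ through multiples of $T$ in (5.1) bounds its cost below by a constant times $M/\varepsilon$. ■

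## CONCLUSION

For independent i.i.d. arrival streams with finite variances and load below one, we have determined the minimal average holding cost of hop-by-hop allocation up to an absolute constant, with the order of the slots included in the decision. The cost separates into the congestion that is present under full information and a sum of single-transmitter terms, which interact only through the spare capacity. Replaying past arrivals and adding periodic polls attains this order for all delays and holding costs.

The best possible constants remain unknown. Discounted costs and arrivals that are correlated in time are not covered. It would also be valuable to know whether the same separation holds in networks with more general scheduling constraints.
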